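# Learning Overcomplete Dictionaries in the Worst Case: Sharp Expansion and Incoherence Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overcomplete dictionary learning when nothing about the data is random. Each sample combines at most $s$ unknown unit vectors of coherence $\nu$, with arbitrary coefficients of comparable magnitude. The supports need only satisfy a local expansion condition with parameter $\gamma$. We give a polynomial-time clustering algorithm that finds all supports and signs, and approximates every dictionary element, whenever $\nu\le c/s^2$ and $\gamma\le c/s$. For integer coefficient matrices of full row rank, the recovery is exact. Both bounds are optimal up to the constant. At $\nu=1/s^2$, or at $\gamma=2/s$, the same samples can come from two dictionaries whose elements are nearly orthogonal to each other's. Worst-case learning under local expansion therefore stops at sparsity about $d^{1/4}$ in dimension $d$, although decoding with a known dictionary works up to $d^{1/2}$.

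## 1 Introduction

In dictionary learning we observe a matrix $Y$ and look for the factors in

$$Y=AX,\qquad Y\in\mathbb R^{d\times n},\quad A\in\mathbb R^{d\times r},\quad X\in\mathbb R^{r\times n}.\tag{1}$$

The columns of $A$ are unit vectors, called *atoms*, and each column of $X$ has at most $s$ nonzero entries. The case of most interest is the overcomplete one, $r>d$.

When $A$ is known, there is a worst-case theory. If distinct atoms have inner product at most $\nu$ in absolute value, and $s<1/(2\nu)$, then *every* $s$-sparse coefficient vector can be found efficiently [12]. When $A$ is unknown, efficient recovery algorithms rely on a random coefficient matrix, or on moment conditions saying that the supports are nearly independent. Deterministic uniqueness theorems for overcomplete dictionaries exist, but they come without efficient algorithms.

Agarwal, Anandkumar and Netrapalli [1] learned dictionaries with $\nu=O(d^{-1/2})$ by clustering the samples. They assumed random coefficients and

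$$s\le c\,\min\big(d^{1/4},\,r^{1/3}\big).\tag{2}$$

They suggested that the randomness might be replaced by a higher-order expansion condition on the bipartite graph between atoms and samples. Both exponents in (2) can be improved for random data [3], so they may look like artifacts of the analysis. We give such an expansion condition, and we show that both exponents are true thresholds for it.

### 1.1 Summary of Results

Call the supports *$\gamma$-expanding* if, for every atom $i$, the samples that use $i$ carry a probability distribution with the following property: any fixed sample shares an atom other than $i$ with at most a $\gamma$ fraction of the mass. This is a property of the bipartite graph alone, and a linear program can check it. The atoms may have very different frequencies.

**Recovery.** Let the nonzero coefficients have magnitudes in $[1,M]$, with arbitrary values and signs. If $\nu\le c/s^2$ and $\gamma\le c/s$, our algorithm finds the number of atoms and all supports and signs in polynomial time. It estimates each atom to squared error $O(s^2\nu+s\gamma)$, and it tolerates adversarial noise (Theorem 2.1). For $M\ge\sqrt2$ we also need a mild condition on sets of at most $M^2$ atoms, which cannot be omitted.

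Random supports meet these conditions in the range (2) with $n=O(r\log r)$ samples, so the model of [1] is a special case. Expansion also holds if each atom lies in $Cs^2$ samples that pairwise share no other atom, whatever the remaining samples are.

**Exact recovery.** If $X$ is an integer matrix of rank $r$, we recover $A$ and $X$ exactly under the same bounds. For well-conditioned real coefficients, a constrained alternating minimization converges geometrically to $A$. That step requires bounds that are stronger by a factor $s$ (Theorem 2.2).

**Optimality.** Theorem 2.3 shows that both bounds are tight. At $\gamma=2/s$, even orthonormal dictionaries are not identifiable. The example has exactly pairwise uniform supports and $r\approx s^3$. At $\nu=1/s^2$, dictionaries are not identifiable even if $\gamma$ is an arbitrarily small inverse power of $s$. This example exists in dimension $O(s^4\log s)$, so it establishes a fourth-root barrier.

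### 1.2 Related Works

**Dictionary learning algorithms.** Spielman, Wang and Wright [20] treated square dictionaries. Overcomplete ones were first learned in [1] and by Arora, Ge and Moitra [3], and alternating minimization was analyzed in [2]. For random coefficients, sum-of-squares and spectral methods reach much larger sparsity than ours [8, 17, 19].

Two earlier results are closest to this paper.

- Theorem 1.6 of [3] allows dependent coefficient values, for $s$ up to about $\min(d^{1/4},r^{1/4})$. It assumes that pairs and triples of atoms occur together not much more often than under independence. This is a global condition, and added samples can destroy it.
- Awasthi and Vijayaraghavan [6] reach sparsity about $\sqrt d$ and allow most supports to be arbitrary. They require a portion of the supports, and all of the values, to be random.

Bhaskara and Tai [9] make no distributional assumption. They approximate $Y$ with a larger dictionary and do not recover $A$.

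**Identifiability.** Hillar and Sommer [15] and Garfinkle and Hillar [14] give deterministic uniqueness conditions. These need a number of samples exponential in $s$, and [14] notes that no efficient way to check them is known. Cohen and Gillis [10] treat the undercomplete case. Those theorems exclude all competing sparse factorizations. Ours excludes the competitors that satisfy the same assumptions, and it finds the solution efficiently.

**Overlapping communities and finite geometry.** Our condition is a weighted form of the gap assumption of Arora, Ge, Sachdeva and Schoenebeck [4], with a gap close to one. Their general algorithm takes quasi-polynomial time. For communities of similar size it takes time $s^{O(\log s)}\mathrm{poly}(n)$.

The scale $\gamma\approx1/s$ has a classical counterpart. Deza [11] showed that more than $s^2-s+1$ sets of size $s$ with pairwise intersections of one fixed size must have a common core. Our first lower bound uses the well-known duality of projective 3-space. See [7] on reconstructing designs from their line graphs. Our second lower bound is built from Dirac combs [13].

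### 1.3 Overview of Techniques

**Certifying a cluster.** As in [1, 3], we join two samples when they are strongly correlated, and we look for the cluster of samples that use a given atom. In the worst case this graph has spurious cliques. It also has missing edges, caused by cancellation.

We accept a set $P$ only with a certificate: a distribution on nodes such that adjacency to a random node predicts membership in $P$. The main structural fact is a zero-one law. Under any certificate, every atom is used either almost always or almost never. To prove this for an atom, we test the certificate against that atom's own expanding distribution.

**Finding a certificate.** A cluster may be a tiny part of every neighborhood. Guessing enough of its members to classify all nodes, as in exhaustive sampling [4, 5], can take superpolynomial time. Instead we learn the cluster with the perceptron algorithm [18].

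If the current hypothesis has no certificate, convex duality gives a distribution on which it makes noticeably many mistakes. Two guessed members of the cluster then point out a mistake. They act as a membership oracle that is unlikely to err at any point in the whole run. A constant number of further guesses rules out clusters that merge several atoms.

**The fourth-root barrier.** Let $q=s^2$. Each subspace of $\mathbb F_q^m$ defines an orthonormal basis of modulated Dirac combs. The even-dimensional subspaces give one dictionary and the odd-dimensional ones give another, and each has coherence at most $1/s^2$. Subspaces over the subfield $\mathbb F_s$ lie halfway between the two families. Their combs are $s$-sparse in both dictionaries.

## 2 Method and Guarantees

**Notation.** The columns of $A$, $X$ and $Y$ are $a_i$, $x_j$ and $y_j$. Let $S_j$ be the support of $x_j$. Sample $j$ *uses* atom $i$ if $i\in S_j$. Let $k_i$ be the number of samples that use $i$, and $n_{il}$ the number that use both $i$ and $l$. The coherence is $\nu=\max_{i\ne l}|\langle a_i,a_l\rangle|$, and $A_S$ is the submatrix with columns in $S$. Unless stated otherwise, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $M$.

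### 2.1 Clustering procedure and its analysis

#### 2.1.1 Algorithm

The input is $Y$, the parameters $s$, $M$ and $\gamma>0$, and a failure probability $\delta$. Set

$$\beta=2M\gamma,\qquad T=\lceil10M\rceil,\qquad \rho^2=sM^2+1,\qquad R=\tfrac12\big(M^2+\lfloor M^2\rfloor+1\big).$$

Thus $M^2<R<\lfloor M^2\rfloor+1$.

Let $V$ consist of the $2n$ signed samples $\pm y_j$, regarded as distinct nodes. The *correlation graph* has an edge $u\sim v$ when $\langle u,v\rangle>1/2$. Loops are allowed. For a distribution $w$ on $V$, let $\bar z_w\in\mathbb R^d$ be its mean. For $P\subseteq V$ and $u\in V$, put

$$\operatorname{err}_P(u,w)=w\big(\{z:\ \mathbf 1[u\sim z]\ne\mathbf 1[u\in P]\}\big).$$

We call $(P,w)$ a *certificate* if $\|\bar z_w\|^2\le R$ and $\operatorname{err}_P(u,w)\le3\beta$ for all $u\in V$.

Given nodes $v_1,\dots,v_T$, called *guides*, define

$$\Phi(w)=\frac1{T(T-1)}\sum_{t\ne t'}\langle\bar z_w-v_t,\ \bar z_w-v_{t'}\rangle,\qquad \mathcal W=\Big\{w:\ \|\bar z_w\|^2\le R,\ \ \Phi(w)\le\tfrac12\Big\}.$$

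The set $\mathcal W$ is compact and convex, and $\operatorname{err}_P(u,w)$ is linear in $w$.

> **Procedure 1.** FindCluster, with guides $v_1,\dots,v_T$ and anchors $z,z'\in V$.
>
> Fail if $\mathcal W$ is empty. Set $b=0\in\mathbb R^d$. Repeat the following $\lfloor16\rho^2\rfloor+1$ times, and then fail.
>
> 1. Let $P=\{u\in V:\langle b,u\rangle>1/2\}$.
> 2. Without using the anchors, solve $\min_{w\in\mathcal W}\max_u\operatorname{err}_P(u,w)$. If the value is at most $3\beta$, return $(P,w)$. Otherwise take a dual solution: a distribution $\pi$ on $V$ with $\sum_u\pi(u)\operatorname{err}_P(u,w)\ge2\beta$ for all $w\in\mathcal W$.
> 3. Draw $u$ from $\pi$ conditioned on $\mathbf 1[u\sim z]=\mathbf 1[u\sim z']\ne\mathbf 1[u\in P]$. Fail if this event has probability zero.
> 4. If $u\notin P$, add $u/(4\rho^2)$ to $b$. If $u\in P$, subtract it.

> **Algorithm 1.** WorstCaseLearn.
>
> 1. For every choice of guides and anchors, run Procedure 1 independently $\lceil\log_2(ns/\delta)\rceil$ times. Collect the returned certificates with $P\ne\emptyset$.
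> 2. Scan them in order of increasing $|P|$. Keep $(P,w)$ unless $w(P'\cup-P')>1/2$ for some $(P',w')$ already kept.
> 3. For each kept certificate, output $\hat a=\bar z_w/\|\bar z_w\|$.

The distribution $\pi$ exists by the minimax theorem. We describe all convex programs as solved exactly. The inequalities in the analysis have slack, so inverse-polynomial accuracy suffices in Procedure 1. Preferring small clusters in the scan follows [3, 20].

#### 2.1.2 Assumptions and Main Result

**Assumptions.**

**(A1) Unit-norm atoms.** $\|a_i\|=1$ for all $i$.

**(A2) Sparse coefficients.** $|S_j|\le s$ for all $j$, and every nonzero entry of $X$ has magnitude in $[1,M]$.

**(A3) Preserved inner products.** For all $i,j,j'$,

$$|\langle y_j,y_{j'}\rangle-\langle x_j,x_{j'}\rangle|\le\epsilon,\qquad|\langle a_i,y_j\rangle-x_{ij}|\le\epsilon.$$

**(A4) Expansion.** Every atom $i$ has a *$\gamma$-witness*. This is a distribution $w_i$ on the samples that use $i$ such that

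$$w_i\big(\{j':\ S_{j'}\cap S_j\not\subseteq\{i\}\}\big)\le\gamma\qquad\text{for every } j\in[n].$$

**(A5) Unique neighbors.** For every $J\subseteq[r]$ with $2\le|J|\le M^2$, more than $\max_{i\in J}k_i$ samples use exactly one atom of $J$.

Assumption (A3) is the only link between $Y$ and $(A,X)$ that the algorithm uses, so (1) need not hold exactly. Assumption (A5) is vacuous when $M<\sqrt2$. We say that (A4) holds *uniformly* if each $w_i$ can be taken uniform on all the samples that use $i$. The following sufficient conditions are proved in Appendix A.3.

**Proposition 2.1 (When the assumptions hold).** *Assume (A1) and (A2).*

*(a) Let $\delta_{2s}=\max_{|S|\le2s}\|A_S^\top A_S-I\|$, and suppose $\epsilon_0:=M^2\min(s^2\nu,\,s\delta_{2s})\le1$. If $\|y_j-Ax_j\|\le\omega$ for all $j$, then (A3) holds with $\epsilon=\epsilon_0+4M\omega\sqrt s+\omega^2$.*

*(b) If every atom $i$ lies in $k$ supports whose pairwise intersections equal $\{i\}$, then (A4) holds with $\gamma=s/k$.*

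*(c) If $k_i>0$ and $n_{il}\le\lambda k_i$ for all $i\ne l$, then (A4) holds uniformly with $\gamma=s\lambda$.*

*(d) Let the supports be independent uniform $s$-subsets, with $n\ge\max(2,16r\ln n)$. With probability at least $1-2/n$, (A4) holds uniformly with $s\gamma=12s^3/r+8r(\log_2n)/n$.*

*(e) If (A4) holds uniformly and $2M^2\gamma<1$, then (A5) holds.*

**Main Result.** Throughout the paper, let

$$\xi=\epsilon+s\gamma .$$

**Theorem 2.1 (Worst-case recovery).** *For every $M\ge1$ there are $c,C>0$ with the following property. Suppose that (A1)–(A5) hold and $\xi\le c$. Algorithm 1 runs in time $n^{O(M)}\mathrm{poly}(d,s,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$ over its own random choices, it outputs exactly $r$ vectors. After a permutation and sign changes, they satisfy*

$$\|\hat a_i-a_i\|^2\le C\xi,\qquad|\langle\hat a_i,y_j\rangle-x_{ij}|\le C\xi<\tfrac12\qquad\text{for all } i,j.\tag{3}$$

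*In particular, thresholding $\hat A^\top Y$ at $\pm1/2$ gives the supports and signs of $X$ exactly.*

**Remark.** Suppose $\nu\le\mu_0/\sqrt d$. By Proposition 2.1(a), the condition on $\epsilon$ allows $s\le c\,d^{1/4}/\sqrt{\mu_0}$, together with adversarial noise of norm $c/\sqrt s$ in every sample. Suppose next that the supports have size $s$ and cover all pairs of atoms equally often. Then $\lambda=(s-1)/(r-1)$ in part (c), and the condition on $\gamma$ allows $s\le c\,r^{1/3}$. These are the two bounds in (2).

Without (A5), the proof still gives a polynomial-size list of vectors that contains an estimate satisfying (3) for every atom.

### 2.2 Post-processing for exact recovery

#### 2.2.1 Algorithm

Now let $Y=AX$ hold exactly, and take $\epsilon=M^2s^2\nu$. Integer coefficients can simply be rounded. For real coefficients we alternate between the two factors, as in [2], but we confine the dictionary to a convex set. That constraint takes over the role of randomness in the analysis.

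The supports, and hence the numbers $k_i$ and $n_{il}$, are known from Theorem 2.1. Put $\tau=2\sqrt{C\xi}$ and $\theta=2(\gamma+s\nu)$. Let $\mathcal B$ be the set of matrices $B=[b_1|\cdots|b_r]$ such that, for all $i$,

$$\langle b_i,\hat a_i\rangle=1,\qquad\|b_i-\hat a_i\|\le\tau,\qquad\sum_{l\ne i}n_{il}\,b_lb_l^\top\preceq\theta k_iI.\tag{4}$$

> **Algorithm 2.** Refine. Start from any $B\in\mathcal B$ and repeat:
>
> 1. Let $Z$ minimize $\|Y-BZ\|_F$ among the matrices whose $j$th column is supported in $S_j$ for every $j$.
> 2. Replace $B$ by a minimizer of $\|Y-B'Z\|_F$ over $B'\in\mathcal B$.

#### 2.2.2 Exact recovery guarantee

**Theorem 2.2 (Exact recovery).** *Let $Y=AX$. Assume the hypotheses of Theorem 2.1 with $\epsilon=M^2s^2\nu$, and suppose that Algorithm 1 succeeded.*

*(a) If $X$ has integer entries and rank $r$, then rounding $\hat A^\top Y$ gives $X$, and $A=YX^\top(XX^\top)^{-1}$.*

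*(b) Suppose that (A4) holds uniformly and $XX^\top\succeq\sigma^2\operatorname{diag}(k_1,\dots,k_r)$. Suppose also that $\xi\le c'\min(\sigma^2,1/s)$ for a small enough $c'=c'(M)$. Then after $t$ iterations of Algorithm 2,*

$$\Big\|\frac{b_i}{\|b_i\|}-a_i\Big\|^2\le2^{2-t}n\qquad\text{for all } i.$$

**Remark.** A rank assumption is natural, because $Y$ reflects $A$ only on the column span of $X$. Part (a) holds throughout the range (2). The exact recovery theorem of [1] requires random $\pm1$ coefficients and $s=O(\min(d^{1/5},r^{1/6}))$.

### 2.3 Optimality of the assumptions

Call two factorizations $AX=A'X'$ *$\kappa$-separated* if $|\langle a_i,a'_l\rangle|\le\kappa$ for all $i,l$. When $\kappa$ is small, no vector is close to an atom of both dictionaries. No algorithm can then succeed on both, whatever its running time.

**Theorem 2.3 (Sharpness).** *In each case below there are two factorizations of the same matrix. They have the same number of atoms, and both satisfy (A1), (A2) and all the listed properties.*

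*(a) (Expansion.) Let $s=q+1$ for a prime power $q$. The dictionaries are orthonormal bases with $r=q^3+q^2+q+1$. The coefficients lie in $\{0,1\}$, every pair of atoms occurs in exactly one sample, and (A4) holds uniformly with $\gamma=2/s$. The factorizations are $1/s$-separated.*

*(b) (Incoherence.) Let $m\ge3$ be odd and let $s\ge2$ be a power of two. The dictionaries have coherence at most $1/s^2$, and $r,n\le s^{O(m^2)}$. The coefficient matrices have rank $r$ and entries in $\{0,\pm1\}$, and (A4) holds uniformly with $\gamma=s^{1-m}$. The factorizations are $1/s$-separated.*

*For fixed $m$ and large $s$, the dimension can be reduced to $d=O(m^2s^4\log s)$ without changing the supports. After this reduction $M=1.2$, the coherence is at most $2/s^2$, the separation is $2/s$, and $\|A\|^2,\|A'\|^2\le2r/d$.*

*(c) (Unique neighbors.) Let $M=\sqrt2$. Assumptions (A3) and (A4) hold with $\epsilon=\gamma=0$, and the factorizations are $1/\sqrt2$-separated.*

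**Remark.** In (a) and (b), assumption (A5) is vacuous. In (a) we have $\epsilon=0$ and $s\gamma=2$. In (b) we have $\epsilon=O(1)$ and $s\gamma=s^{2-m}$. So in the hypothesis $\epsilon+s\gamma\le c$, neither term can be relaxed by more than a constant factor, even when the other is negligible. The reduced example in (b) also meets the incoherence and spectral assumptions of [1], with $\mu_0=O(\sqrt{\log d})$.

## 3 Proofs of main results

In Sections 3.1–3.3 we assume (A1)–(A4), and we take $c$ as small as needed. The supporting lemmas and propositions are proved in Appendix A.

### 3.1 Correlation graph properties

For $u=\pm y_j$, write $x(u)=\pm x_j$. A *signed atom* is a vector $\alpha=\pm e_i\in\mathbb R^r$, and $i$ is its *index*. Put

$$a_\alpha=A\alpha,\qquad x_\alpha(u)=\langle\alpha,x(u)\rangle,\qquad N_\alpha=\{u\in V:x_\alpha(u)>0\}.$$

The sets $N_\alpha$ are the clusters we seek, and $|N_\alpha|=k_i$. By choosing the sign of each sample, we view the witness $w_i$ as a distribution $w_\alpha$ on $N_\alpha$.

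**Lemma 3.1 (Correlation graph).** *Nodes that share no atom are not adjacent. If $z\in N_\alpha$, and $u$ shares no atom with $z$ other than possibly the index of $\alpha$, then $u\sim z$ if and only if $u\in N_\alpha$. Consequently $\operatorname{err}_{N_\alpha}(u,w_\alpha)\le\gamma$ for all $u$.*

Thus a witness predicts its own cluster. The next lemma constrains every distribution that predicts some set. Let $\eta=4\beta$, so that $s\eta=O(\xi)$.

**Lemma 3.2 (Zero-one law).** *For every certificate $(P,w)$ and every signed atom $\alpha$, either $w(N_\alpha)\le\eta$ or $w(N_\alpha)\ge1-\eta$.*

Define the *core* of a certificate as $K=\{\alpha:w(N_\alpha)\ge1-\eta\}$, and let $J$ be the set of indices of its members. The core cannot contain both $\alpha$ and $-\alpha$, so $|J|=|K|$. Every atom outside $J$ is used with $w$-probability at most $2\eta$.

**Proposition 3.1 (Structure of certificates).** *Let $(P,w)$ be a certificate with core $K$.*

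*(a) We have $|K|\le M^2$. If $K=\emptyset$, then $P=\emptyset$.*

*(b) Let $\alpha\in K$, and let $u$ use no atom of $J$ other than possibly the index of $\alpha$. Then $u\in P$ if and only if $u\in N_\alpha$.*

*(c) If $K=\{\alpha\}$, then $P=N_\alpha$. Moreover $\hat a=\bar z_w/\|\bar z_w\|$ satisfies $\|\hat a-a_\alpha\|^2=O(\xi)$, and $\langle\hat a,u\rangle=x_\alpha(u)+O(\xi)$ for all $u\in V$.*

### 3.2 Correctness of Procedure 1

We must find a certificate with core $\{\alpha\}$ for each atom. The guides ensure that no other core can be returned.

**Lemma 3.3 (Good guides).** *For every signed atom $\alpha$, there are guides $v_1,\dots,v_T$ and a distribution $w^*$ such that:*

*(i) $\operatorname{err}_{N_\alpha}(u,w^*)\le\beta$ for all $u$;*

*(ii) $w^*\in\mathcal W$;*

*(iii) every certificate $(P,w)$ with $w\in\mathcal W$ has core $\{\alpha\}$.*

The anchors then ensure that the procedure does return.

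**Proposition 3.2 (Correctness of Procedure 1).** *For every signed atom $\alpha$, there are guides and anchors for which Procedure 1 returns a certificate with core $\{\alpha\}$ with probability at least $1/2$.*

### 3.3 Proof of Theorem 2.1

There are $(2n)^{T+2}$ choices of guides and anchors, and each run solves $O(s)$ convex programs of polynomial size. This gives the running time.

Every atom is used by some sample, so $r\le ns$. By Proposition 3.2 and a union bound, with probability at least $1-\delta$ the first step collects a certificate with core $\{e_i\}$ for every $i$. Assume this happens. By Proposition 3.1(a), every collected certificate has a nonempty core.

We show by induction along the scan that all kept certificates have singleton cores. Suppose this holds when $(P,w)$ is reached, and let $J$ be the index set of its core. Every kept set $P'$ equals some $N_\alpha$. Hence $w(P'\cup-P')$ is the $w$-probability that the index of $\alpha$ is used. By Lemma 3.2, this exceeds $1/2$ exactly when that index lies in $J$. So $(P,w)$ is discarded if and only if $J$ contains the index of a certificate already kept.

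Suppose $|J|\ge2$, and fix $i\in J$. Each sample that uses exactly one atom of $J$ has a signed copy in $P$, by Proposition 3.1(b). Since $|J|\le M^2$, assumption (A5) gives $|P|>k_i$. The certificate with core $\{e_i\}$ has a set of size $k_i$, so it was scanned earlier. Either it was kept, or a certificate with the same index had been kept before it. In both cases $(P,w)$ is discarded. This completes the induction.

The same discard rule shows that exactly one certificate is kept for each index. Proposition 3.1(c) now gives (3). ∎

### 3.4 Analysis of the post-processing step

**Proof of Theorem 2.2.** Part (a) follows at once from (3). We prove (b).

*The true dictionary is feasible after rescaling.* Let $A^*$ have columns $a_i^*=a_i/\langle a_i,\hat a_i\rangle$. Rescale the rows of $X$ to get $X^*$ with $Y=A^*X^*$. Since $\|\hat a_i-a_i\|\le\tau/2$ and $\tau$ is small,

$$\|a_i^*-\hat a_i\|\le\tau,\qquad\|a_i^*\|^2\le2,\qquad|x^*_{ij}|\le M,\qquad X^*X^{*\top}\succeq\tfrac{\sigma^2}2\operatorname{diag}(k_i).$$

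Fix $i$, and put $p_l=n_{il}/k_i$ for $l\ne i$. Applying (A4) to any sample that uses $l$ gives $p_l\le\gamma$. Also $\sum_lp_l\le s$. The norm of $\sum_lp_la_la_l^\top$ equals the norm of the Gram matrix $\big(\sqrt{p_lp_{l'}}\langle a_l,a_{l'}\rangle\big)$. The diagonal part of that matrix has norm at most $\gamma$, and the off-diagonal part has Frobenius norm at most $s\nu$. Hence $A^*\in\mathcal B$.

Every $B\in\mathcal B$ satisfies $\|B_{S_j}-A_{S_j}\|\le2\tau\sqrt s$, and we have $\|A_{S_j}^\top A_{S_j}-I\|\le s\nu$. For small $c'$ we get $\tau\sqrt s\le1/8$, and all singular values of $B_{S_j}$ lie in $[1/2,3/2]$.

*The coefficient step.* Let $\Delta=A^*-B$ have columns $\Delta_i$, and set $\Psi(B)=\sum_ik_i\|\Delta_i\|^2$. Let $E=Z-X^*$. On $S=S_j$, the $j$th column of $E$ equals $(B_S^\top B_S)^{-1}B_S^\top\Delta x_j^*$. Its norm is therefore at most $4\|B_S^\top\Delta x_j^*\|$.

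Since $\langle\hat a_l,\Delta_l\rangle=0$, we have $|\langle b_l,\Delta_l\rangle|\le\tau\|\Delta_l\|$. By the Cauchy–Schwarz inequality, for $l\in S$,

$$\langle b_l,\Delta x_j^*\rangle^2\le2M^2\tau^2\|\Delta_l\|^2+2sM^2\sum_{i\in S\setminus\{l\}}\langle b_l,\Delta_i\rangle^2.$$

Sum over $l\in S_j$ and over $j$, and apply the last constraint in (4). This gives

$$\|E\|_F^2\le32M^2(\tau^2+s\theta)\,\Psi(B).\tag{5}$$

*The dictionary step.* Let $B'$ be the next iterate. Because $A^*$ is feasible,

$$\|Y-B'Z\|_F\le\|Y-A^*Z\|_F=\|A^*E\|_F\le\tfrac32\|E\|_F.$$

Also $\|B'E\|_F\le\frac32\|E\|_F$. Since $(A^*-B')X^*=(Y-B'Z)+B'E$, we obtain

$$\tfrac{\sigma^2}2\Psi(B')\le\|(A^*-B')X^*\|_F^2\le9\|E\|_F^2.\tag{6}$$

Now $\tau^2+s\theta=O(\xi)$. For small $c'$, inequalities (5) and (6) give $\Psi(B')\le\Psi(B)/2$. Initially $\Psi\le4\tau^2ns\le n$. Finally, $\|b_i/\|b_i\|-a_i\|\le2\|b_i-a_i^*\|$, which proves the claim. ∎

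### 3.5 Proof of Theorem 2.3

**Part (a).** Projective 3-space over $\mathbb F_q$ has $r=(q+1)(q^2+1)$ points and equally many planes. The samples are the indicator vectors $\mathbf 1_\ell\in\mathbb R^r$ of its lines. The first dictionary is the standard basis, indexed by points. The second is indexed by planes $H$:

$$a'_H=\frac1q\mathbf 1_H-\frac1{q(q+1)}\mathbf 1.$$

A plane has $q^2+q+1$ points, and two planes share $q+1$ points. Expanding the inner product gives

$$\langle a'_H,a'_{H'}\rangle=\frac{|H\cap H'|-q-1}{q^2},$$

so these vectors are orthonormal. Their entries have magnitude at most $1/(q+1)$, which gives the separation.

The $q+1$ planes through a line $\ell$ cover each point outside $\ell$ exactly once. Hence $\sum_{H\supset\ell}\mathbf 1_H=q\mathbf 1_\ell+\mathbf 1$, and so $\mathbf 1_\ell=\sum_{H\supset\ell}a'_H$. Each sample is thus a sum of $s$ atoms of either dictionary.

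Two points lie on exactly one line. A point $p$ lies on $q^2+q+1$ lines, and any fixed line meets at most $q+1$ of them away from $p$. So (A4) holds uniformly for the first factorization, because $(q+1)/(q^2+q+1)\le2/s$. Point–plane duality gives the same properties for the second.

**Part (b).** Let $q=s^2$ and $G=\mathbb F_q^m$. The additive characters of $G$ take values $\pm1$. We work in $\mathbb R^G$, which has dimension $D=s^{2m}$.

*Comb bases.* Let $W$ be an additive subgroup of $G$. For a coset $Q$ of $W$ and a character $\psi$ of $W$, extend $\psi$ to a character $\chi$ of $G$ and put

$$f_{Q,\psi}=|W|^{-1/2}\chi\,\mathbf 1_Q.$$

The choice of extension affects only the sign. These $D$ vectors form an orthonormal basis $\mathcal F(W)$. We use two facts about such bases.

First, cosets of $W$ and $W'$ meet in at most $|W\cap W'|$ points. Therefore

$$|\langle f,f'\rangle|\le\frac{|W\cap W'|}{\sqrt{|W||W'|}}\qquad\text{for } f\in\mathcal F(W),\ f'\in\mathcal F(W').\tag{7}$$

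Second, let $W\subset W'$ have index $s$. By orthogonality of characters,

$$|\langle f_{Q,\psi},f_{Q',\psi'}\rangle|=\begin{cases}s^{-1/2}&\text{if } Q\subset Q'\text{ and }\psi'|_W=\psi,\\0&\text{otherwise.}\end{cases}\tag{8}$$

So $\sqrt s$ times a member of either basis is a $\pm1$ combination of exactly $s$ members of the other.

*The dictionaries.* Let $A$ be the union of the bases $\mathcal F(U)$ over all $\mathbb F_q$-subspaces $U$ of even dimension. Let $A'$ be the union over those of odd dimension. Since $m$ is odd, the two have the same size.

For subspaces $U$ and $U'$, the right side of (7) equals $s^{-h}$, where

$$h=\dim U+\dim U'-2\dim(U\cap U').$$

If $U\ne U'$ have dimensions of equal parity, then $h\ge2$. If the parities differ, then $h\ge1$. Thus both dictionaries have coherence at most $s^{-2}$, and they are $1/s$-separated.

*The samples.* Consider all chains $U\subsetneq W\subsetneq U^+$ in which $U$ and $U^+$ are $\mathbb F_q$-subspaces of consecutive dimensions and $W$ is an $\mathbb F_s$-subspace. Both inclusions have index $s$. For each chain, include the samples $\sqrt s\,f$ for all $f\in\mathcal F(W)$.

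One of $\mathcal F(U)$ and $\mathcal F(U^+)$ belongs to $A$, and the other belongs to $A'$. Expanding each sample in these two bases gives $Y=AX=A'X'$. By (8), each column of $X$ and $X'$ has exactly $s$ nonzero entries, all equal to $\pm1$. Counting subspaces gives $r,n\le s^{O(m^2)}$.

Every $\mathbb F_q$-subspace occurs in some chain, and the samples of one chain form a basis of $\mathbb R^G$. So $X$ and $X'$ have rank $r$.

*Expansion.* Fix an atom $f_{Q,\psi}\in\mathcal F(U_0)$ of either dictionary, and let $t=\dim U_0$. The samples that use it come from two kinds of chains. By (8), each such chain supplies $s$ of these samples, all with the same support.

- **Chains with $U=U_0$.** These correspond to the $\mathbb F_s$-lines $W/U_0$ in $G/U_0$, since $U^+$ must be the $\mathbb F_q$-span of $W$. The support is $\{f_{Q',\psi}:Q'\subset Q+W\}$.
- **Chains with $U^+=U_0$.** These correspond to the $\mathbb F_s$-hyperplanes $W$ of $U_0$. Each such $W$ contains exactly one $\mathbb F_q$-hyperplane of $U_0$, namely $W\cap\zeta^{-1}W$ for $\zeta\in\mathbb F_q\setminus\mathbb F_s$. The support is $\{f_{Q,\psi'}:\psi'|_W=\psi|_W\}$.

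The supports from two different chains meet only in $f_{Q,\psi}$. For two chains of the first kind, this holds because $W\cap W'=U_0$. For two of the second kind, it holds because $W+W'=U_0$. For one of each kind, the first support fixes $\psi$ and the second fixes $Q$.

Since $\max(t,m-t)\ge(m+1)/2$, the number of chains is

$$\frac{s^{2(m-t)}-1}{s-1}+\frac{s^{2t}-1}{s-1}\ge s^m.$$

Any sample has $s$ atoms, so it meets at most $s$ of these supports away from $f_{Q,\psi}$. Thus (A4) holds uniformly with $\gamma=s^{1-m}$.

*Reducing the dimension.* We use the Johnson–Lindenstrauss lemma [16] in the following form, with an absolute constant $C_0$. Given $N$ unit vectors in $\mathbb R^D$, a number $\lambda\in(0,1)$, and $d$ with $C_0\lambda^{-2}\log N\le d\le D$, some orthogonal projection of rank $d$, scaled by $\sqrt{D/d}$, changes all their inner products and squared norms by at most $\lambda$.

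Apply such a map to the $2r$ atoms and to the samples, with $\lambda=s^{-2}/10$ and $d=O(m^2s^4\log s)$. For large $s$ we have $d\le D$. The identity $AX=A'X'$ is preserved. Normalize the projected atoms, absorb their norms into the coefficients, and multiply the samples by $0.9^{-1/2}$. The nonzero magnitudes now lie in $[1,1.2]$, the coherence is at most $2/s^2$, and the separation is $2/s$.

Before projection, $AA^\top=A'A'^\top=(r/D)I$. So each squared spectral norm is $r/d$ after projection, and at most $2r/d$ after normalization.

**Part (c).** Take the four samples $\sqrt2e_1$, $\sqrt2e_2$, $e_1+e_2$ and $e_1-e_2$ in $\mathbb R^2$. In the orthonormal basis $f_\pm=(e_1\pm e_2)/\sqrt2$ they are $f_++f_-$, $f_+-f_-$, $\sqrt2f_+$ and $\sqrt2f_-$. In both bases, each atom has a sample that uses it alone. The point mass on that sample is a $0$-witness. ∎

## 4 Discussion and Conclusion

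We have shown that local expansion can replace randomness in overcomplete dictionary learning, and we have determined, up to constants, how much expansion and incoherence this takes. For this class of instances, a constant factor separates efficient recovery from non-identifiability. Learning needs coherence of order $1/s^2$, while decoding needs only $1/s$.

Several questions remain open. Our running time is a polynomial of high degree, whose exponent grows with $M$. For real coefficients, Theorem 2.2(b) loses a factor $s$ against the sharp thresholds, and we do not know whether this loss is necessary. Finally, our lower bounds concern local expansion, and random data can be learned at higher sparsity. Any deterministic guarantee beyond $d^{1/4}$ must use a hypothesis that fails for the example in Theorem 2.3(b). It would be interesting to find the weakest such hypothesis.

## Appendix A. Proofs for the clustering analysis

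For a distribution $w$ on $V$, let $\bar x$ be the mean of $x(z)$ under $w$. Averaging (A3) gives, for all nodes $u$ and signed atoms $\alpha$,

$$\big|\|\bar z_w\|^2-\|\bar x\|^2\big|\le\epsilon,\qquad|\langle\bar z_w,u\rangle-\langle\bar x,x(u)\rangle|\le\epsilon,\qquad|\langle\bar z_w,a_\alpha\rangle-\langle\bar x,\alpha\rangle|\le\epsilon.\tag{9}$$

Call atom $l$ *light* for $w$ if it is used with $w$-probability at most $2\eta$. In that case $|\bar x_l|\le2M\eta$. Since $\|\bar x\|_1$ and $\|x(u)\|_1$ are at most $sM$,

$$\sum_{l\text{ light}}\bar x_l^2=O(\xi),\qquad\sum_{l\text{ light}}|\bar x_l\,x_l(u)|=O(\xi)\quad\text{for all } u\in V.\tag{10}$$

### A.1 Proofs of correlation graph properties

**Proof of Lemma 3.1.** If $u$ and $z$ share no atom, then $\langle u,z\rangle\le\epsilon<1/2$. In the second case, $\langle u,z\rangle$ is within $\epsilon$ of $x_\alpha(u)x_\alpha(z)$. This product is at least $1$ if $u\in N_\alpha$, and at most $0$ otherwise. The last claim follows from (A4). ∎

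**Proof of Lemma 3.2.** Draw $u$ from $w_\alpha$ and $z$ from $w$, independently. Condition on $z$ and apply Lemma 3.1. This shows that $\mathbf 1[u\sim z]=\mathbf 1[z\in N_\alpha]$ except with probability $\gamma$. Condition instead on $u$ and use the certificate. This shows that $\mathbf 1[u\sim z]=\mathbf 1[u\in P]$ except with probability $3\beta$.

So the indicators of the independent events $\{u\in P\}$ and $\{z\in N_\alpha\}$ differ with probability at most $\gamma+3\beta\le\eta$. Let these events have probabilities $p'$ and $p=w(N_\alpha)$. Then

$$\min(p,1-p)\le p'(1-p)+(1-p')p\le\eta.$$

This is the claim. ∎

**Proof of Proposition 3.1.** For $\alpha\in K$ we have

$$1-(M+1)\eta\le\langle\bar x,\alpha\rangle\le M.\tag{11}$$

(a) By (9) and (11), $R\ge|K|(1-O(\xi))-\epsilon$. Since $R<\lfloor M^2\rfloor+1$, this forces $|K|\le M^2$ when $c$ is small.

If $K=\emptyset$, all atoms are light. Any node $u$ then shares an atom with a $w$-random node with probability at most $2s\eta$. If $u$ were in $P$, Lemma 3.1 would give $\operatorname{err}_P(u,w)\ge1-2s\eta>3\beta$. Hence $P=\emptyset$.

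(b) Draw $z$ from $w$. With probability at least $1-\eta-2s\eta$, it lies in $N_\alpha$ and shares no atom outside $J$ with $u$. In that event, Lemma 3.1 gives $\mathbf 1[u\sim z]=\mathbf 1[u\in N_\alpha]$. This probability exceeds $3\beta$, so $\mathbf 1[u\in P]=\mathbf 1[u\in N_\alpha]$.

(c) Part (b) now applies to every $u$, so $P=N_\alpha$. Let $\kappa=\langle\bar x,\alpha\rangle$, which lies in $[1/2,M]$. All other atoms are light, so (9) and (10) give

$$\|\bar z_w\|^2=\kappa^2+O(\xi),\qquad\langle\bar z_w,a_\alpha\rangle=\kappa+O(\xi),\qquad\langle\bar z_w,u\rangle=\kappa\,x_\alpha(u)+O(\xi).$$

Divide the last two equations by $\|\bar z_w\|$, and use $\|\hat a-a_\alpha\|^2=2-2\langle\hat a,a_\alpha\rangle$. ∎

### A.2 Proofs of Lemma 3.3 and Proposition 3.2

**Proof of Lemma 3.3.** Let $i$ be the index of $\alpha$. Cover $[1,M]$ by at most $2M$ intervals of length $1/2$. One of them, say $I$, contains $x_\alpha(z)$ with $w_\alpha$-probability at least $1/(2M)$. Let $w^*$ be $w_\alpha$ conditioned on that event.

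Then $w^*$ is a $\beta$-witness, and (i) follows from Lemma 3.1. Applying the witness property to a sample that uses $l\ne i$ shows that $l$ is light for $w^*$.

Choose $v_1,\dots,v_T$ one at a time from the support of $w^*$, so that no two share an atom other than $i$. Each choice excludes mass at most $\beta$, and $T\beta<1$, so this is possible. A sample that uses only $i$ may be chosen repeatedly.

Put $g_t=x_\alpha(v_t)\in I$ and $\mu=\frac1T\sum_tx(v_t)$. Each atom $l\ne i$ occurs in at most one guide, so $|\mu_l|\le M/T\le1/10$.

Take any distribution $w$, with mean coefficient vector $\bar x$, and let $\kappa=\langle\bar x,\alpha\rangle$. By (A3) and (9), $\Phi(w)$ is within $4\epsilon$ of $\sum_l\phi_l$, where

$$\phi_i=\frac1{T(T-1)}\sum_{t\ne t'}(\kappa-g_t)(\kappa-g_{t'}),\qquad\phi_l=\bar x_l^2-2\bar x_l\mu_l\quad(l\ne i).$$

By (10), the light atoms $l\ne i$ contribute $O(\xi)$ in total absolute value. Also $\phi_i\ge-1/16$ always, because $|g_t-g_{t'}|\le1/2$.

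(ii) For $w=w^*$ we have $\kappa\in I$. Hence $\phi_i\le1/4$, and so $\Phi(w^*)\le1/4+O(\xi)<1/2$. Moreover $\|\bar z_{w^*}\|^2\le M^2+O(\xi)<R$.

(iii) Let $(P,w)$ be a certificate with core $K$ and index set $J$. Every atom is either light or in $J$. By (11), each $l\in J\setminus\{i\}$ has $\phi_l\ge4/5-O(\xi)>0$. There are two ways in which $K$ could differ from $\{\alpha\}$.

- If $J\setminus\{i\}$ is nonempty, then $\Phi(w)\ge4/5-1/16-O(\xi)>1/2$.
- If $\alpha\notin K$, then $\kappa\le M\eta$ by Lemma 3.2. Hence $\phi_i\ge(1-M\eta)^2$ and $\Phi(w)\ge1-O(\xi)>1/2$.

So $w\in\mathcal W$ implies $K=\{\alpha\}$. ∎

**Proof of Proposition 3.2.** Fix the guides and the distribution $w^*$ from Lemma 3.3. By part (iii), any returned certificate has core $\{\alpha\}$. It remains to show that the procedure returns.

Call $u$ a *mistake* if $\mathbf 1[u\in P]\ne\mathbf 1[u\in N_\alpha]$. View step 3 as rejection sampling from $\pi$. Consider an *ideal run*, which ignores the anchors and accepts a draw exactly when it is a mistake.

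*Mistakes are frequent under $\pi$.* If $u$ is not a mistake, then $\operatorname{err}_P(u,w^*)\le\beta$. Since $w^*\in\mathcal W$,

$$2\beta\le\sum_u\pi(u)\operatorname{err}_P(u,w^*)\le\beta+\pi(\text{mistakes}).$$

So each round of the ideal run either returns, or accepts a mistake after at most $1/\beta$ draws in expectation.

*The ideal run returns.* Take $\epsilon\le1/4$. By (A3), $\langle a_\alpha,u\rangle\ge3/4$ for $u\in N_\alpha$, and $\langle a_\alpha,u\rangle\le1/4$ for all other nodes. Also $\|u\|^2\le\rho^2$. So an update $b'=b\pm u/(4\rho^2)$ on a mistake has $\pm\langle a_\alpha-b,u\rangle\ge1/4$, and

$$\|b'-a_\alpha\|^2\le\|b-a_\alpha\|^2-\frac1{8\rho^2}+\frac1{16\rho^2}=\|b-a_\alpha\|^2-\frac1{16\rho^2}.$$

Initially $\|b-a_\alpha\|^2=1$. The ideal run therefore makes at most $16\rho^2$ updates and then returns. It has at most $16\rho^2$ accepted draws, and at most $16\rho^2/\beta$ rejected draws in expectation.

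*Two anchors reproduce the ideal run.* Draw $z$ and $z'$ independently from $w^*$, and give the real run the same stream of draws as the ideal run. The ideal run is independent of $z$ and $z'$, so we may condition on it. For each of its draws $u$, Lemma 3.3(i) gives $\mathbf 1[u\sim z]\ne\mathbf 1[u\in N_\alpha]$ with probability at most $\beta$. The same holds, independently, for $z'$.

The real rule accepts a non-mistake only if both anchors err. It rejects a mistake only if at least one errs. The two runs coincide until the first such event. So they differ with probability at most

$$\frac{16\rho^2}{\beta}\cdot\beta^2+16\rho^2\cdot2\beta=48\rho^2\beta=O(s\gamma)\le\tfrac12.$$

By averaging, some fixed pair $z,z'$ succeeds with probability at least $1/2$ over the draws. ∎

### A.3 Auxiliary Results

**Proof of Proposition 2.1.**

(a) For $s$-sparse vectors $x$ and $x'$, the quantity $|x^\top(A^\top A-I)x'|$ is at most $\nu\|x\|_1\|x'\|_1$, and also at most $\delta_{2s}\|x\|\|x'\|$. Apply this to $(x_j,x_{j'})$ and to $(e_i,x_j)$. The noise adds at most $4M\omega\sqrt s+\omega^2$, because $\|Ax_j\|^2\le sM^2+1\le4sM^2$.

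(b) Take the uniform distribution on the $k$ given samples. Each atom other than $i$ lies in at most one of them, and any sample has at most $s$ atoms.

(c) This is a union bound over the atoms of the sample.

(d) By a Chernoff bound, all $k_i\ge ns/(2r)$ except with probability $re^{-ns/(8r)}\le1/n$. Fix $i$ and $j$, and condition on $S_j$. The number of $j'\ne j$ with $i\in S_{j'}$ and $S_{j'}\cap S_j\not\subseteq\{i\}$ is binomial, with mean at most $ns^3/r^2$.

A binomial variable exceeds any $t$ that is at least six times its mean with probability at most $2^{-t}$. Take $t=6ns^3/r^2+3\log_2n$, and apply a union bound over the $rn\le n^2$ pairs $(i,j)$. Then (A4) holds uniformly with parameter $2r(t+1)/(ns)$, which is at most the stated $\gamma$.

(e) Uniform witnesses give $n_{il}\le\gamma\min(k_i,k_l)$. Let $i_0\in J$ have the largest $k_i$, and charge each pair in $J$ to a member other than $i_0$. The number of samples that use exactly one atom of $J$ is at least

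$$\sum_{l\in J}k_l-2\sum_{\{l,l'\}\subseteq J}n_{ll'}\ \ge\ k_{i_0}+(1-2\gamma|J|)\sum_{l\in J\setminus\{i_0\}}k_l\ >\ k_{i_0}.$$

This proves (A5). ∎

## References

[1] A. Agarwal, A. Anandkumar, P. Netrapalli. A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952.

[2] A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. *SIAM J. Optim.* 26, 2016.

[3] S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014. arXiv:1308.6273.

[4] S. Arora, R. Ge, S. Sachdeva, G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. *EC*, 2012. arXiv:1112.1831.

[5] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.

[6] P. Awasthi, A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*, 2018. arXiv:1804.08603.

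[7] L. Babai, J. Wilmes. Quasipolynomial-time canonical form for Steiner designs. *STOC*, 2013.

[8] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015. arXiv:1407.1543.

[9] A. Bhaskara, W. M. Tai. Approximate guarantees for dictionary learning. *COLT*, 2019.

[10] J. E. Cohen, N. Gillis. Identifiability of complete dictionary learning. arXiv:1808.08765.

[11] M. Deza. Solution d'un problème de Erdős–Lovász. *J. Combin. Theory Ser. B* 16, 1974.

[12] D. Donoho, M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci.* 100, 2003.

[13] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.

[14] C. Garfinkle, C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997.

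[15] C. Hillar, F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? arXiv:1106.3616.

[16] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[17] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016. arXiv:1610.01980.

[18] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[19] A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.

[20] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012. arXiv:1206.5882.
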